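# Generic Convergence of Bounded MM Sequences on Convex Feasible Sets with Blocks Updated in Any Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study block alternating Majorize-Minimize (MM) algorithms for a possibly non-convex cost on a product of convex sets in $\mathbb R^p$. The convergence theorem of Jacobson and Fessler for these algorithms assumes that each block is updated at bounded intervals, that the steps tend to zero, and that the stationary points are isolated. We show that, for generic costs, all three hypotheses can be discarded together.

Take any cost with a locally Lipschitz gradient and add a separable polynomial of degree at most $2p+1$. For all coefficient vectors outside a set of codimension at least one, the following holds. Every MM sequence for the resulting cost converges to a stationary point, provided that it stays in a compact subset of the feasible set, its majorants satisfy standard regularity conditions, and each block is updated infinitely often. The exceptional set does not depend on the algorithm or the starting point. Polynomials of degree below $p$ do not suffice in general.

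The proof goes through a deterministic convergence criterion for continuously differentiable costs. If the cost is twice continuously differentiable and the majorant curvatures are bounded above and away from zero, then for almost every perturbation the convergence is linear in the number of sweeps, however long the sweeps are.

## 1 Introduction

This paper concerns MM algorithms for the problem

$$\text{min. }\Phi(\theta)\quad\text{s.t.}\quad\theta\in\Theta=\Theta_1\times\cdots\times\Theta_M\subset\mathbb R^p,\tag{1.1}$$

where the sets $\Theta_m$ are convex and $\Phi$ is continuously differentiable. Each iteration selects some blocks of $\theta$ and minimizes, over those blocks, an upper bound on $\Phi$ that is tight at the current point. Block coordinate descent and its proximal and linearized variants are examples.

Jacobson and Fessler [11, Theorems 4.4 and 4.5] analyzed such algorithms with iteration-dependent majorants. Besides regularity of the majorants and compactness, their convergence theorem for the block alternating case needs three things:

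- every block is updated at bounded intervals;
- the steps tend to zero;
- the stationary points are isolated.

Later work has replaced these hypotheses by others. Limit points are known to be stationary when there are two blocks, when enough of the subproblems have unique solutions, under generalized convexity, or when steps are restricted to shrinking balls [9, 21, 19, 14]. Isolation can be replaced by the Kurdyka–Łojasiewicz inequality if each step gives a sufficient decrease [1, 3, 4]. The block versions of that theory [6, 23] keep the bound on the time between updates. Random sampling of the blocks avoids this bound and gives convergence in a stochastic sense [24]. Arbitrary deterministic orders, known as *free steering*, are classical under strict convexity assumptions [16, 12].

No theorem can cover all costs. Powell [18] showed that cyclic coordinate descent can approach a loop of non-stationary points. Bolte and Pauwels [5] showed that alternating minimization can fail to converge even for smooth convex costs. Example 4.4 below shows that free steering can fail for a non-singular quadratic, even with strongly convex majorants.

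We prove that such failures are exceptional. Throughout, MM sequences are assumed to stay in a compact subset of $\Theta$ and to satisfy the regularity conditions of Section 3.2.

Firstly, let $\Phi_0$ have a locally Lipschitz gradient. For almost every separable polynomial $P$ of degree at most $2p+1$, every such sequence for $\Phi_0+P$ that updates each block infinitely often converges to a stationary point (Theorem 5.2). The majorants may be non-convex, their minimizers may be non-unique, and the order may be chosen by an adversary. The convex sets are arbitrary. The required degree grows linearly with $p$ (Example 5.5).

Secondly, we give criteria for an individual $C^1$ cost. Theorem 4.2 uses none of the three hypotheses above and instead excludes certain finite sets of points of equal cost. Theorem 4.3 assumes vanishing steps and excludes continua of partially stationary points.

Thirdly, for $C^2$ costs and two-sided curvature bounds, we obtain a linear rate per sweep for almost every perturbation (Corollary 6.3).

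We know of no earlier generic convergence theorem for general non-convex costs that allows either arbitrary orders or arbitrary choices among block minimizers. The closest generic results concern optimality conditions under linear perturbations [20, 7], or a particular algorithm, such as rank-one alternating least squares [22]. Linear perturbations do not suffice here.

Several of our tools are borrowed. Induction on the set of blocks in use goes back to work on random products of operators [2]. Counting equations at several points at once is the idea of multijet transversality [8], polynomial families of perturbations are familiar from the theory of prevalence [10], and we parametrize normal cones as Minty did [15]. The new step is Proposition 4.1. It extracts an overdetermined configuration of bounded size from an infinite limit set, with no control on the order or the step lengths.

Sections 2 and 3 give the framework. Section 4 proves the deterministic criteria, Section 5 treats generic costs, and Section 6 treats the rate.

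## 2 Description of the Algorithms

We use the framework of [11]. Each $\Theta_m\subset\mathbb R^{p_m}$ is non-empty and convex, and $\Phi$ is $C^1$ on an open set $U\supset\Theta$. We write $\theta_m$ for the $m$th block of $\theta$ and $\theta[j]$ for its $j$th scalar coordinate. For $S\subset\{1,\dots,M\}$, the symbols $\theta_S$, $\Theta_S$ and $\nabla_S$ refer to the blocks in $S$, and $\tilde S$ is the complement of $S$. An *$S$-slice* is a subset of $\Theta$ obtained by fixing $\theta_{\tilde S}$. We put $\mathcal B_S(r,\xi)=\{\xi'\in\Theta_S:\|\xi'-\xi\|\le r\}$.

A *majorant generator* with non-empty index set $S$ assigns to each $\bar\theta\in\Theta$ a convex set $D(\bar\theta)\subset\Theta_S$ containing $\bar\theta_S$ and a *tangent majorant* $\phi(\cdot;\bar\theta)$. This is a $C^1$ function near $D(\bar\theta)$ with

$$\Phi(\xi,\bar\theta_{\tilde S})-\Phi(\bar\theta)\le\phi(\xi;\bar\theta)-\phi(\bar\theta_S;\bar\theta),\qquad\xi\in D(\bar\theta).\tag{2.1}$$

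Its gradient in $\xi$ is written $\nabla\phi$. Given generators $\phi^i$ with index sets $S^i$ and domains $D^i$, an *MM sequence* satisfies

$$\theta^{i+1}_{S^i}\in\operatorname*{argmin}_{\xi\in D^i(\theta^i)}\phi^i(\xi;\theta^i),\qquad\theta^{i+1}_{\tilde S^i}=\theta^i_{\tilde S^i}.\tag{2.2}$$

Block $m$ is *updated* at iteration $i$ if $m\in S^i$, whether or not it moves. By (2.1) and (2.2),

$$\Delta_i:=\Phi(\theta^i)-\Phi(\theta^{i+1})\ge\phi^i(\theta^i_{S^i};\theta^i)-\phi^i(\xi;\theta^i),\qquad\xi\in D^i(\theta^i).\tag{2.3}$$

In particular, $\Delta_i\ge0$. Exact block coordinate descent is the case $\phi(\xi;\bar\theta)=\Phi(\xi,\bar\theta_{\tilde S})$ with $D(\bar\theta)=\Theta_S$.

## 3 Preliminaries and Assumptions

### 3.1 Background and Definitions

A point $x\in\Theta$ is *$m$-stationary* if

$$\langle\nabla_m\Phi(x),\xi-x_m\rangle\ge0\qquad\forall\xi\in\Theta_m.$$

It is *stationary* for (1.1) exactly when it is $m$-stationary for every $m$.

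**Definition 3.1** Let $K\subset\Theta$.

- The *width* $n(K)$ is the largest number of distinct values taken on $K$ by a single scalar coordinate. Thus $|K|\le n(K)^p$.
- A value taken on $K$ by block $m$ is *pinned in $K$* if it is the $m$th block of some $m$-stationary point of $K$.
- The *defect* of $K$ is $\delta(K)=\sum_m p_m\cdot\#\{\text{unpinned values of block }m\}$.
- A *tie* is a finite set on which $\Phi$ is constant. It is *overdetermined* if $n(K)\ge\delta(K)+2$.

The terminology reflects a count. A block value has $p_m$ unknowns, and pinning it supplies $p_m$ equations, so $\delta(K)$ unknowns are left over. Equality of the costs supplies at least $n(K)-1$ further equations.

A *stationary continuum for $S$* is a compact connected subset of one $S$-slice that has more than one point, on which $\Phi$ is constant, and whose points are $m$-stationary for all $m\in S$.

### 3.2 Assumptions on the Algorithms

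Conditions taken from [11] keep their labels. The regularity conditions are as follows.

**(R1.1)** The sequence $\{\theta^i\}$ lies in a compact subset of $\Theta$.

**(R2)** For each $i$ and $\xi\in\Theta_{S^i}$, the function $\eta^i(\theta;\xi)=\langle\nabla\phi^i(\theta_{S^i};\theta),\xi-\theta_{S^i}\rangle$ is continuous in $\theta\in\Theta$, and $\eta^i(\theta^i;\xi)=\langle\nabla_{S^i}\Phi(\theta^i),\xi-\theta^i_{S^i}\rangle$.

**(R3)** For some $r>0$ and all $i$, $\mathcal B_{S^i}(r,\theta^i_{S^i})\subset D^i(\theta^i)$.

**(R4)** Each block is updated infinitely often.

Condition (R4) is our only requirement on the order. The following technical conditions will also be mentioned.

**(C2)** Only finitely many generators are used.

**(C3)** Each generator is jointly continuous on its domain. For each compact $Z\subset\Theta$ there is $r_Z>0$, which may depend on the generator, such that $\mathcal B_S(r_Z,\theta_S)\subset D(\theta)$ for all $\theta\in Z$.

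**(C4)** For some $J$, every block is updated in every $J$ consecutive iterations. (In [11], a fixed generator must also be used for these updates.)

**(C5)** $\|\theta^{i+1}-\theta^i\|\to0$.

**(C5.1)** The functions $\phi^i(\cdot;\theta^i)$ are strongly convex with a common modulus $\gamma^->0$.

**(C6)** For some $\gamma^+\ge1$, all $i$, and all $\xi\in\mathcal B_{S^i}(r,\theta^i_{S^i})$,
$$\langle\nabla\phi^i(\xi;\theta^i)-\nabla\phi^i(\theta^i_{S^i};\theta^i),\xi-\theta^i_{S^i}\rangle\le\gamma^+\|\xi-\theta^i_{S^i}\|^2.$$

An MM sequence is *admissible* if it satisfies (R1.1), (R2), (R3), and either (C6) or both (C2) and (C3). These are the hypotheses of [11, Theorem 4.1], with compactness added and block alternation allowed. Exact block coordinate descent is admissible whenever (R1.1) holds.

Our new condition concerns the problem alone.

**(C7)** There is no overdetermined tie of width at most $p+1$.

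### 3.3 Lemmas on Limit Points

Let $\{\theta^i\}$ be admissible and let $\Omega$ be its set of limit points. Since the costs decrease to a finite limit, $\Delta_i\to0$ and $\Phi$ is constant on $\Omega$.

Under (C6), integration along a segment, together with (R2) and (2.3), gives

$$\Delta_i\ge\langle\nabla_{S^i}\Phi(\theta^i),\theta^i_{S^i}-\xi\rangle-\frac{\gamma^+}{2}\|\xi-\theta^i_{S^i}\|^2,\qquad\xi\in\mathcal B_{S^i}(r,\theta^i_{S^i}).\tag{3.1}$$

The first lemma isolates the argument of [11, Theorem 4.1].

**Lemma 3.2 (Stationarity before an update)** *If $i_k\to\infty$, $\theta^{i_k}\to x$, and $m\in S^{i_k}$ for all $k$, then $x$ is $m$-stationary.*

*Proof.* Pass to a subsequence with $S^{i_k}=S$. Fix $\xi\in\Theta_S$, and put $h_k=\xi-\theta^{i_k}_S$ and $h=\xi-x_S$. It suffices to show that $\langle\nabla_S\Phi(x),h\rangle\ge0$. For small $t>0$, independent of $k$, the point $\theta^{i_k}_S+th_k$ lies in $\mathcal B_S(r,\theta^{i_k}_S)$.

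Under (C6), insert this point in (3.1) and let $k\to\infty$. This gives
$$t\langle\nabla_S\Phi(x),h\rangle+\tfrac12\gamma^+t^2\|h\|^2\ge0.$$
Divide by $t$ and let $t\searrow0$.

Under (C2) and (C3), we may assume that all $\phi^{i_k}$ equal one generator $\phi$. Passing to the limit in (2.3) gives $\phi(x_S+th;x)\ge\phi(x_S;x)$ for small $t>0$. Hence $\eta(x;\xi)\ge0$. By (R2),
$$\eta(x;\xi)=\lim_k\eta(\theta^{i_k};\xi)=\langle\nabla_S\Phi(x),h\rangle.\qquad\square$$

A *window* is a finite interval $[a,b]$ of iteration numbers. It is an *$S$-window* if $S^i\subset S$ for $a\le i<b$. In particular, an $\emptyset$-window has $a=b$.

Suppose that $[a_k,b_k]$ are $S$-windows with $a_k\to\infty$, that the sets $\{\theta^i:a_k\le i\le b_k\}$ converge to a compact set $K$ in the Hausdorff metric, and that $\theta^{b_k}\to e$. We then call $K$ an *$S$-trace* with *endpoint* $e$. It lies in $\Omega$ and in the $S$-slice through $e$.

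The non-empty compact subsets of a compact metric space form a compact space in the Hausdorff metric. So every sequence of windows with $a_k\to\infty$ has a subsequence with a trace. Passing to a further subsequence does not change the trace.

**Lemma 3.3 (Properties of traces)** *Let $K$ be a trace with endpoint $e$.*

*(a) Every unpinned block value of $K$ is the corresponding block of $e$, and $e$ is $m$-stationary for at least one $m$.*

*(b) If $K$ has $N<\infty$ points, then shortening the windows, along a subsequence, gives traces $K_1\subset\cdots\subset K_N=K$ with $|K_l|=l$.*

*Proof.* (a) Let $x\in K$ have $x_m\ne e_m$, and choose $i_k\in[a_k,b_k]$ with $\theta^{i_k}\to x$. For large $k$, block $m$ is updated in $[i_k,b_k)$. Let $i_k'$ be the first such iteration, so that $\theta^{i_k'}_m=\theta^{i_k}_m$. Any limit point $y$ of $\{\theta^{i_k'}\}$ lies in $K$ and has $y_m=x_m$. It is $m$-stationary by Lemma 3.2, so $x_m$ is pinned.

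Some $m$ belongs to $S^{b_k}$ for infinitely many $k$, and Lemma 3.2 gives the second assertion.

(b) Surround the points of $K$ by disjoint balls. For large $k$, the iterates of the $k$th window lie in these balls and visit all of them. Along a subsequence, the order of first visits is fixed. Ending each window at its first visit to the $l$th ball gives $K_l$. $\square$

## 4 Convergence with Blocks Updated in Any Order

The following proposition is the basis of our main result.

**Proposition 4.1** *Let $\{\theta^i\}$ be admissible. Suppose that no subset of $\Omega$ has width $p+1$ and defect at most $p-1$. Then every trace has width at most $p$.*

*Proof.* We prove this for $S$-traces by induction on $|S|$. An $\emptyset$-trace is a single point. Let $S\neq\emptyset$ and assume the assertion for its proper subsets. Their traces are then finite.

Suppose that $S$-windows $[a_k,b_k]$ have a trace $K$, with endpoint $e$, of width greater than $p$. Choose $x^1,\dots,x^{p+1}\in K$ on which some coordinate takes $p+1$ values. Choose $i^l_k\in[a_k,b_k]$ with $\theta^{i_k^l}\to x^l$. After passing to a subsequence and relabeling, $i_k^1\le\cdots\le i_k^{p+1}$.

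Call a set $A\subset\Omega$ *anchored* if it lies in the $S$-slice through $e$, has width at most $p$, and has no unpinned value in any block of $S$. The empty set is anchored.

*Claim.* If $A$ is anchored and $K'$ is a finite trace of subwindows of the $[a_k,b_k]$, then $n(A\cup K')\le p$.

Suppose not. Adding one point raises the width by at most one. By Lemma 3.3(b), there is therefore a trace $K''\subset K'$, with some endpoint $e''$, such that $n(A\cup K'')=p+1$.

Every unpinned block value of $A\cup K''$ is a block of $e''$. For blocks in $S$, this follows from Lemma 3.3(a) and the fact that $A$ is anchored. For the other blocks, it holds because all points of $A\cup K''$ agree there. Since $e''$ is stationary in at least one block, $\delta(A\cup K'')\le p-1$. This contradicts the hypothesis and proves the claim.

We now construct anchored sets $A_l\supset\{x^1,\dots,x^l\}$ for $l=0,\dots,p+1$. This is impossible for $l=p+1$, so the construction will finish the proof.

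Let $A_0=\emptyset$ and suppose that $A_{l-1}$ is given. Put $t_k^0=i_k^l$. Define $t_k^{q+1}$ to be the least $t\in(t_k^q,b_k]$ with
$$S^{t_k^q}\cup\cdots\cup S^{t-1}=S,$$
and put $t_k^{q+1}=b_k$ if there is none. By a diagonal argument, we may assume the following for each $q$:

- the windows $[t_k^0,t_k^q]$ have a trace $K^q$;
- either $t_k^q=b_k$ for all large $k$, or $t_k^q<b_k$ for all large $k$.

Each $K^q$ is finite. Indeed, $[t_k^q,t_k^{q+1}]$ with its last index removed is either empty or an $S'$-window for a proper subset $S'$ of $S$. Along a subsequence, $S'$ does not depend on $k$, so the induction hypothesis applies. The removed index contributes only one more point. Thus $K^{q+1}$ is finite if $K^q$ is, and $K^0=\{x^l\}$.

By the claim, $n(A_{l-1}\cup K^q)\le p$ for every $q$. If $t_k^q=b_k$ for all large $k$, then $K^q$ would contain $x^l,\dots,x^{p+1}$, contradicting this bound. Hence, for every $q$ and all large $k$, each block of $S$ is updated in $[t_k^q,t_k^{q+1})$.

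Put $A_l=A_{l-1}\cup\bigcup_qK^q$. The sets $K^q$ increase with $q$, so $n(A_l)\le p$. Let $x\in K^q$ and $m\in S$. Take iterates in $[t_k^0,t_k^q]$ converging to $x$, and advance each to the first update of block $m$ at or after it. This update occurs before $t_k^{q+1}$. As in Lemma 3.3(a), we obtain an $m$-stationary point $y\in K^{q+1}$ with $y_m=x_m$. Thus $A_l$ is anchored, and it contains $x^1,\dots,x^l$. $\square$

**Theorem 4.2 (Convergence: arbitrary steps)** *Suppose that (C7) holds and $\{\theta^i\}$ is admissible. Then $\{\theta^i\}$ has finitely many limit points. If (R4) also holds, it converges to a stationary point of (1.1).*

*Proof.* A subset of $\Omega$ with width $p+1$ and defect at most $p-1$ would be an overdetermined tie. So Proposition 4.1 applies. Any $p+1$ points of $\Omega$ lie in a common trace, as one sees by taking long enough windows. Hence $n(\Omega)\le p$, and $\Omega$ is finite.

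Assume (R4), and take $x\in\Omega$ and a block $m$. Advance iterates converging to $x$ to the first update of block $m$ at or after them. Lemma 3.2 shows that $x_m$ is pinned in $\Omega$. Thus $\delta(\Omega)=0$.

If $\Omega$ had two points, its width would lie between $2$ and $p$, contrary to (C7). So $\Omega$ is a single point, and the sequence converges by (R1.1). All blocks of this point are pinned, so it is stationary. $\square$

When the steps are known to vanish, less is needed of the cost. Call $S$ *persistent* if the sequence has arbitrarily long $S$-windows.

**Theorem 4.3 (Convergence: vanishing steps)** *Suppose that $\{\theta^i\}$ is admissible and satisfies (C5), and that no persistent set has a stationary continuum. Then $\{\theta^i\}$ converges. Under (R4), its limit is stationary.*

*Proof.* If the sequence does not converge, some trace has more than one point. Choose $S$ of least cardinality for which such an $S$-trace $K$ exists, with windows $[a_k,b_k]$ and endpoint $e$. By (C5), $b_k-a_k\to\infty$, so $S$ is persistent.

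The set $K$ is connected, by Ostrowski's argument [17]. If it split into two compact parts at positive distance, every late window would contain a step between small neighborhoods of the two parts, contrary to (C5).

Let $m\in S$ and $x\in K\setminus\{e\}$, with $\theta^{i_k}\to x$ and $i_k\in[a_k,b_k]$. Let $i_k'$ be the first index $i\ge i_k$ for which $m\in S^i$ or $i=b_k$. Then $[i_k,i_k']$ is an $(S\setminus\{m\})$-window, so $\theta^{i_k'}\to x$ by the minimality of $S$. Since $x\ne e$, we have $m\in S^{i_k'}$ for large $k$. By Lemma 3.2, $x$ is $m$-stationary.

The point $e$ is not isolated in $K$, so it is $m$-stationary by continuity. Thus $K$ is a stationary continuum for $S$, a contradiction. The last assertion follows from Lemma 3.2. $\square$

Under (C4), only the full index set is persistent. Hence Theorem 4.3 contains [11, Theorem 4.5(b)] for admissible sequences. A converse is given in Note A.1.

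The next example uses the quadratic part of Powell's function [18]. It shows that (C4) cannot simply be replaced by (R4) in [11].

**Example 4.4** Let $\Phi=-(xy+yz+zx)$ on $\mathbb R^3$, with scalar blocks. The origin is the only stationary point. Use the majorants obtained by adding twice the squared change of the active coordinate. They satisfy (C5.1) and (C6). An update of $x$ is $x\leftarrow x+(y+z)/4$, and similarly for $y$ and $z$.

Start a phase at $(-\alpha,\beta+\epsilon,-\beta)$, where $\alpha,\epsilon>0$ and $\beta>\epsilon/2$. Update $x$ repeatedly until $x\ge\beta-\epsilon/2$. Each update adds $\epsilon/4$, so the phase ends with $x=\beta-\epsilon'$, where $\epsilon/4<\epsilon'\le\epsilon/2$.

The symmetry $(x,y,z)\mapsto(-y,-z,-x)$ takes the final point to one of the initial form, with parameters $(\beta+\epsilon,\beta-\epsilon',\epsilon')$. We can therefore continue with $y$, then $z$, and so on.

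Begin with $\alpha=\beta=1$ and $\epsilon=1/2$. Then $1/2\le\beta\le1$ in every phase. The sequence is bounded and satisfies (R4) and (C5), but it stays at distance at least $1/2$ from the origin. No limit point is stationary. Adding a linear function to $\Phi$ only translates the problem, so the failure survives every linear perturbation.

## 5 Convergence for Generic Cost Functions

For $w\in\mathbb R^{pd}$, define the separable polynomial

$$P_w(\theta)=\sum_{j=1}^pP_j(\theta[j]),\qquad P_j(\tau)=\sum_{k=1}^dw_{jk}\tau^k.$$

**Proposition 5.1** *Let $\Phi_0$ have a locally Lipschitz gradient on $U$, and let $d\ge2p+1$. The set $E$ of all $w$ for which $\Phi_0+P_w$ violates (C7) has Hausdorff dimension at most $pd-1$.*

*Proof.* Let $K=\{x^1,\dots,x^N\}$ be an overdetermined tie of width $n\le p+1$ for $\Phi=\Phi_0+P_w$. Its *pattern* consists of:

- the number $N$;
- the list of equalities $x^k[j]=x^{k'}[j]$ that hold;
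- the set $B$ of pairs $(k,m)$ for which $x^k$ is $m$-stationary.

Since $N\le(p+1)^p$, there are finitely many patterns. It suffices to treat one.

*Unknowns.* Call the distinct values of coordinate $j$ on $K$ the *nodes* of that coordinate. Nodes of different coordinates are counted separately. A node of coordinate $j$ is *bound* if it equals $x^k[j]$ for some $(k,m)\in B$ with $j$ in block $m$. Otherwise it is *free*.

Collect the bound nodes in $t\in\mathbb R^a$ and the free nodes in $s\in\mathbb R^f$. Every free node is a coordinate of an unpinned block value. Therefore

$$f\le\delta(K)\le n-2.\tag{5.1}$$

The pattern expresses each $x^k$ as a linear function of $(t,s)$. For $(k,m)\in B$, we have $x^k_m=Z_{km}t$, where the matrix $Z_{km}$ selects entries of $t$.

*Stationarity equations.* Put

$$C=\{t'\in\mathbb R^a:Z_{km}t'\in\operatorname{cl}\Theta_m\ \ \forall(k,m)\in B\},\qquad G=\sum_{(k,m)\in B}Z_{km}^T\nabla_m\Phi(x^k).$$

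The set $C$ is closed and convex, contains $t$, and depends only on the pattern and $\Theta$. Summing the stationarity inequalities gives $\langle G,t'-t\rangle\ge0$ for all $t'\in C$. With $u=t-G$ and $\Pi_C$ the Euclidean projection, this means

$$t=\Pi_C(u),\qquad G=\Pi_C(u)-u.$$

Let $G^0$ be defined like $G$, with $\Phi_0$ in place of $\Phi$. Since $P_w$ is separable, each bound node $t_\nu$, belonging to coordinate $j$, gives an equation

$$\mu_\nu P_j'(t_\nu)=\big(\Pi_C(u)-u-G^0\big)_\nu.\tag{5.2}$$

Here $\mu_\nu$ is a positive integer determined by the pattern.

*Cost equations.* Some coordinate $j_0$ has $n$ nodes. Relabel so that $x^1,\dots,x^n$ realize them. Since $K$ is a tie,

$$P_w(x^l)-P_w(x^1)=\Phi_0(x^1)-\Phi_0(x^l),\qquad l=2,\dots,n.\tag{5.3}$$

*Dimension count.* Substitute $t=\Pi_C(u)$. Then (5.2) and (5.3) form a system of $a+n-1$ linear equations for $w$,

$$L(u,s)\,w=b(u,s).\tag{5.4}$$

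Let $O\subset\mathbb R^{a+f}$ be the open set of $(u,s)$ for which all $x^k$ lie in $U$ and the nodes of each coordinate are distinct. Both $L$ and $b$ are locally Lipschitz on $O$, because $\Pi_C$ is Lipschitz.

The matrix $L(u,s)$ has full row rank on $O$. To see this, note that each coordinate has at most $p+1$ nodes. Hermite interpolation with degree at most $2p+1$ can therefore prescribe the values and derivatives of every $P_j$ at its nodes. Use the derivatives to give the left sides of (5.2) arbitrary values. Make $P_j$ vanish at its nodes for $j\ne j_0$, and use the values of $P_{j_0}$ to give the left sides of (5.3) arbitrary values. Deleting the constant terms affects none of these quantities.

Cover $O$ by the finitely many open sets on which a given maximal minor of $L$ is non-zero. On each, Cramer's rule expresses the solutions of (5.4) as a locally Lipschitz function of $(u,s)$ and of $pd-(a+n-1)$ entries of $w$. By (5.1), the number of these variables is

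$$a+f+pd-(a+n-1)\le pd-1.$$

Locally Lipschitz maps do not increase Hausdorff dimension. $\square$

**Theorem 5.2 (Generic convergence in any order)** *Let $\Theta$ be a product of convex sets, let $\Phi_0$ have a locally Lipschitz gradient on an open set containing $\Theta$, and let $d\ge2p+1$. There is a set $E\subset\mathbb R^{pd}$ of Hausdorff dimension at most $pd-1$, and hence of measure zero, with the following property. For every $w\notin E$ and every admissible MM sequence for $\Phi_0+P_w$:*

*(a) If each block is updated infinitely often, the sequence converges to a stationary point.*

*(b) With no condition on the order, the sequence has finitely many limit points, and it converges if (C5) holds.*

*Proof.* Take $E$ from Proposition 5.1. Theorem 4.2 gives (a) and the finiteness in (b). Under (C5), the set of limit points is also connected, by the argument in Theorem 4.3. It is then a single point. $\square$

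In particular, Powell's cycling is non-generic.

**Corollary 5.3** *In the setting of Theorem 5.2, let $\Theta$ be compact and $w\notin E$. Then exact block coordinate descent on $\Phi_0+P_w$ converges to a stationary point from every initial point, for every choice among the minimizers, and for every sequence of index sets satisfying (R4).*

*Proof.* These sequences are admissible. $\square$

**Remark 5.4** The perturbation can have arbitrarily small coefficients. For even $d$ it can also be convex, since the convex $P_w$ form a cone with non-empty interior. Adding $P_w$ to a tangent majorant for $\Phi_0$ gives one for $\Phi_0+P_w$. For costs that are only $C^1$, see Note A.2.

The dimension bound cannot be lowered in general. Take $\Phi_0=(\theta^2-1)^2$ on $[-2,2]$. The difference between the two minimum values is smooth in $w$ near $0$, with non-zero derivative in the linear coefficient. On the hypersurface where it vanishes, exact minimization may alternate between the two minimizers.

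The degree must grow with the dimension, even if (C4) is retained.

**Example 5.5** Let $p\ge2$ and $d\le p-1$. Use scalar blocks $(x,y_1,\dots,y_{p-1})\in[0,3]\times[-1,1]^{p-1}$, and put

$$\Phi_0=\sum_{k=1}^{p-1}\Big[y_k(x^k-1)+\tfrac12y_k^2\Big].$$

Write $P_w=\sum_kc_kx^k+\sum_kQ_k(y_k)$, with $c_k=0$ for $k>d$, and let $w$ be small.

At $y_k=-c_k$ for all $k$, the cost $\Phi_0+P_w$ is independent of $x$. It is strictly convex in each $y_k$, and $-c_k$ is the minimizing value of $y_k$ when

$$x=a_k:=\big(1+c_k-Q_k'(-c_k)\big)^{1/k}.$$

Exact block coordinate descent can therefore move $x$ to $a_1$, update $y_1$ without moving it, move $x$ to $a_2$, and so on. After updating $y_{p-1}$, it moves $x$ to $2$ and repeats the cycle.

This periodic sequence is admissible and satisfies (C4). It does not converge, and its limit point with $x=2$ is not stationary. Thus Theorem 5.2(a) fails for all $w$ in a neighborhood of zero.

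## 6 The Rate of Convergence

Under (R4), put $T_0=0$, and let $T_{q+1}$ be the least $t$ such that every block is updated in $[T_q,t)$. We call $[T_q,T_{q+1}]$ the $q$th *sweep*. Sweeps may be arbitrarily long, so the rate is measured in sweeps.

Let $\Pi$ be the projection onto $\operatorname{cl}\Theta$, which acts block by block. Define

$$R(\theta)=\theta-\Pi(\theta-\nabla\Phi(\theta)).$$

A stationary point is *non-degenerate* if $R$ is differentiable there and its Jacobian $A$ has $A_{SS}$ invertible for every non-empty $S$.

The next proof uses an error bound in the manner of Luo and Tseng [13]. An induction on index sets takes the place of a bound on the sweep length.

**Theorem 6.1 (Linear rate per sweep)** *Let $\Phi$ be $C^2$. Let $\{\theta^i\}$ be admissible, satisfy (R4), (C5.1) and (C6), and converge to a non-degenerate stationary point $\theta^*$. Then there are $c>0$ and $\kappa\in(0,1)$ such that $\|\theta^i-\theta^*\|\le c\kappa^q$ for all $q$ and all $i\ge T_q$.*

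*Proof.* Fix a large $q$, and put

$$I=[T_q,T_{q+1}],\qquad z^i=\theta^i-\theta^*,\qquad\rho=\max_{i\in I}\|z^i\|,\qquad\Delta=\Phi(\theta^{T_q})-\Phi(\theta^{T_{q+1}}).$$

Since $R(\theta^*)=0$, we have $\|R(\theta^i)-Az^i\|\le\epsilon_q\rho$ on $I$, where $\epsilon_q\to0$. Put $\sigma=\sqrt\Delta+\epsilon_q\rho$. All implied constants below are independent of $q$.

By (C5.1) and (2.3), $\Delta_i\ge\frac12\gamma^-\|\theta^{i+1}-\theta^i\|^2$. Also, the projection inequality gives $\langle\nabla_S\Phi,R_S\rangle\ge\|R_S\|^2$ on $\Theta$. Apply (3.1) with $\xi=\theta^i_{S^i}-R_{S^i}(\theta^i)/\gamma^+$. This is allowed by continuity, since $\xi\in\operatorname{cl}\Theta_{S^i}$ and $R(\theta^i)\to0$. We obtain $\Delta_i\ge\|R_{S^i}(\theta^i)\|^2/(2\gamma^+)$. Thus, for $T_q\le i<T_{q+1}$,

$$\|z^{i+1}-z^i\|=O(\sigma),\qquad\|(Az^i)_m\|=O(\sigma)\quad(m\in S^i).\tag{6.1}$$

We show, by induction on $|S|$, that the iterates of any $S$-window $[a,b]\subset I$ form a set of diameter $O(\sigma)$. This is trivial for $S=\emptyset$. Otherwise, let $a'$ be the least index in $[a,b]$ for which $[a',b]$ is an $S'$-window for some proper subset $S'$ of $S$. The iterates of $[a',b]$ have diameter $O(\sigma)$ by induction.

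If $a\le i<a'$, then every $m\in S$ is updated in $[i,b)$. Let $i'$ be the first such update. The window $[i,i']$ is an $(S\setminus\{m\})$-window, so induction and (6.1) give $\|(Az^i)_m\|=O(\sigma)$.

Any two of the vectors $z^i$ with $a\le i<a'$ differ only in the blocks of $S$. As $A_{SS}$ is invertible, they are within $O(\sigma)$ of each other. If $a'>a$, the step from $a'-1$ to $a'$ is also $O(\sigma)$. This completes the induction.

The whole sweep therefore has diameter $O(\sigma)$. Every block is updated in it, so (6.1) gives $\|Az^i\|=O(\sigma)$ throughout $I$. Since $A$ is invertible, $\rho=O(\sigma)$. For large $q$, the term $\epsilon_q\rho$ can be absorbed, and

$$\rho=O(\sqrt\Delta).\tag{6.2}$$

At its first update in the sweep, block $m$ still equals $\theta_m^{T_q}$. Apply (3.1) at that iteration, with $\xi$ obtained by replacing this block by $\theta^*_m$. Since $\nabla\Phi$ is Lipschitz near $\theta^*$,

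$$\langle\nabla_m\Phi(\theta^*),z_m^{T_q}\rangle\le\Delta+O(\rho^2).$$

Sum over $m$, and use Taylor's theorem and (6.2). For $g_q=\Phi(\theta^{T_q})-\Phi(\theta^*)\ge0$, the result is

$$g_q=O(\Delta)=O(g_q-g_{q+1}).$$

Hence $g_q$ decays geometrically. By (6.2), so does $\rho$. $\square$

**Proposition 6.2** *If $\Phi_0$ is $C^2$ and $d\ge2$, then for almost every $w$ all stationary points of $\Phi_0+P_w$ are non-degenerate.*

*Proof.* Write $w=(v,w')$, where $v$ contains the linear coefficients. If $\theta$ is stationary and $u=\theta-\nabla\Phi(\theta)$, then $\theta=\Pi(u)$ and

$$v=\Pi(u)-u-\nabla(\Phi_0+P_{(0,w')})(\Pi(u)).$$

On the open set where $\Pi(u)\in U$, this defines a locally Lipschitz map $(u,w')\mapsto(v,w')$ between spaces of equal dimension. Such a map sends null sets to null sets. So it suffices to show that the pairs $(u,w')$ giving degenerate points form a null set.

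By Rademacher's theorem, $\Pi$ has a Jacobian $J$ at almost every $u$. For such $u$, the chain rule gives $A=I-J+JH$, where $H=\nabla^2\Phi(\Pi(u))$ is affine in $w'$. Since $J$ is block diagonal,

$$A_{SS}=I-J_{SS}+J_{SS}H_{SS}.$$

Thus $\det A_{SS}$ is a polynomial in $w'$. We show that it is not the zero polynomial.

Take the quadratic coefficients large and the higher ones zero, so that $H$ is positive definite. If $A_{SS}x=0$, then $x=J_{SS}y$ with $y=x-H_{SS}x$. Projections are firmly non-expansive, so $\|J_{SS}y\|^2\le\langle J_{SS}y,y\rangle$. Hence
$$\langle x,H_{SS}x\rangle=\langle x,x-y\rangle\le0,$$
and $x=0$. Fubini's theorem finishes the proof. $\square$

**Corollary 6.3** *Let $\Phi_0$ be $C^2$ and $d\ge2p+1$. For almost every $w$, every admissible MM sequence for $\Phi_0+P_w$ satisfying (R4), (C5.1) and (C6) converges to a stationary point at a linear rate per sweep.*

*Proof.* Combine Theorem 5.2, Proposition 6.2 and Theorem 6.1. $\square$

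## 7 Conclusion

For generic costs with a locally Lipschitz gradient, an admissible MM sequence converges to a stationary point as soon as every block is updated infinitely often. The bounded update intervals, vanishing steps and isolated stationary points assumed in [11] are then all unnecessary as hypotheses. With a $C^2$ cost and two-sided curvature bounds, the convergence is generically linear per sweep.

These statements do not cover every cost, and Examples 4.4 and 5.5 show that they cannot. For a prescribed cost, one must check (C7) or the hypothesis of Theorem 4.3. We have shown that the least degree for which Theorem 5.2 holds lies between $p$ and $2p+1$, but we have not determined it exactly.

## A Notes

**Note A.1 (A converse to Theorem 4.3)** Suppose that $\nabla\Phi$ is locally Lipschitz and that $K$ is a stationary continuum for $S$. We construct a non-convergent admissible sequence with $S^i\equiv S$ that satisfies (C5). It follows that, for such costs, all admissible sequences with vanishing steps converge, under all orders, exactly when no index set has a stationary continuum. The constructed sequence satisfies (R4) only when $S$ is the full set.

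Choose $r,\lambda>0$ so that every ball of radius $r$ centered in $K$ lies in $U$ and $\nabla\Phi$ is $\lambda$-Lipschitz on it. Since $K$ is connected, it contains a sequence $\{\theta^i\}$ that visits two distinct points infinitely often and whose steps are non-zero, at most $r$, and tend to zero. Put $h^i=\theta^{i+1}_S-\theta^i_S$ and

$$\psi(a,b)=\frac{\|a\|^2\|b\|^2}{\|a\|^2+\|b\|^2},\qquad\phi^i(\xi;\bar\theta)=\Phi(\xi,\bar\theta_{\tilde S})+\lambda\,\psi(\xi-\bar\theta_S,\ \xi-\bar\theta_S-h^i),$$

with domain $\mathcal B_S(r,\bar\theta_S)$.

Away from $(0,0)$, the function $\psi$ is smooth and homogeneous of degree two, so its second derivatives are bounded. It is non-negative and vanishes when either argument does. Hence (2.1), (R2), (R3) and (C6) hold.

Stationarity of both $\theta^i$ and $\theta^{i+1}$ in the slice gives, on the domain,

$$\Phi(\xi,\theta^i_{\tilde S})\ge\Phi(\theta^i)-\tfrac\lambda2\min\{\|\xi-\theta^i_S\|^2,\|\xi-\theta^{i+1}_S\|^2\}.$$

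Since $\psi(a,b)\ge\frac12\min\{\|a\|^2,\|b\|^2\}$, we have $\phi^i(\cdot;\theta^i)\ge\Phi(\theta^i)$, with equality at $\theta^{i+1}_S$. So (2.2) holds.

**Note A.2 (Costs that are only continuously differentiable)** Suppose that $\Theta$ is an increasing union of compact sets $X_k$, as it is when it is closed. Give $C^1(U)$ the topology of locally uniform convergence of functions and gradients. Then (C7), and hence the conclusion of Theorem 4.2, holds on a dense $G_\delta$ subset of $C^1(U)$.

To prove this, let $F_k$ be the set of costs having an overdetermined tie in $X_k$, of width at most $p+1$, in which distinct nodes of each coordinate differ by at least $1/k$.

The set $F_k$ is closed. Given a convergent sequence in $F_k$, pass to a subsequence on which the ties have one pattern and their points converge. The limit is a tie of the same width and no larger defect, with the same separation of nodes.

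The set $F_k$ has empty interior. Smooth functions are dense in $C^1(U)$, and by Proposition 5.1 each of them has arbitrarily small perturbations outside $F_k$. Baire's theorem now applies, and (C7) holds outside $\bigcup_kF_k$.
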